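# Two moments are enough: A short consistency proof for a dimension-reduction regression check

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lavergne and Patilea check a linear regression by averaging a univariate kernel statistic, with bandwidth $h\to0$, over a set of directions. Their main theorem says that the test detects directional alternatives of amplitude $r_n$ when $nh^{1/2}r_n^2\to\infty$, for any number $q$ of regressors. We prove it from second-moment bounds and Plancherel's formula. We assume bounded densities, a bounded error variance, $nh^2\to\infty$, a variance estimator of at most the correct order, and either bounded regressors or a set of directions containing a half-hypersphere. The last requirement corrects a slip in the original wording, and the others are implied by the original assumptions. The same proof shows that $nr_n^2\to\infty$ suffices when $q\ge3$. We also show that their companion theorem on normal critical values holds under their assumptions for $q\le2$, and fails in a Gaussian design for every $q\ge3$.

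Keywords: Lack-of-fit test, Local alternatives, Projections, U-statistics.

AMS classification: Primary 62G10; Secondary 62G20.

## 1 Introduction

Kernel checks of a regression model, such as those of Härdle and Mammen (1993) and Zheng (1996), lose power quickly as regressors are added. Linear projections are a classical remedy. Bierens (1982), Zhu and Li (1998) and Escanciano (2006) integrate a measure of lack of fit over projections, while Lavergne and Patilea (2008) and Takeishi (2026) select a direction from the data. Lavergne and Patilea (2006), hereafter LP, integrate Zheng's statistic over directions. Their central result, Theorem 2.3, is that this test detects directional alternatives at the rate available with a single regressor. A revised version appeared as Lavergne and Patilea (2012). Our references to statements and proofs concern the 2006 manuscript only. Li and Zhu (2017) showed that with a Gaussian kernel and suitably scaled Gaussian directions the bandwidth drops out. Their modified statistic has a non-normal null limit and detects alternatives at the parametric rate.

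Our purpose is to give a short proof of LP's Theorem 2.3. The only earlier proof we know is LP's, which studies the random matrix of kernel weights. It controls the spectral radius by Bernstein's inequality and a union bound, the Euclidean norm by Hoeffding's exponential inequality and a fourfold Fourier integral, and the cross terms by the Marcinkiewicz–Zygmund inequality. We need none of these steps.

The principle is to take expectations over the regressors first. A conditional probability tends to zero in probability exactly when its expectation tends to zero, so nothing is lost. The weights then matter through two facts only: they are at most of order $1/h$, and their mean is bounded. The tools are classical. Moment bounds for U-statistics go back to Hoeffding (1948) and were used for regression checks by Zheng (1996). Our key inequality is the test of Schur (1911), which LP apply to the realized matrix and we apply in expectation. The Fourier argument that identifies the signal is that of Bierens (1982) and LP, and we prove it in full.

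The proof also reveals that, with three or more regressors, the statistic is less variable than LP state. This improves the detection rate, but it invalidates their Theorem 2.2 on normal critical values in those dimensions. We therefore cannot prove that theorem as stated. We prove it for $q\le2$ and give a counterexample for each $q\ge3$. We do not study the bootstrap.

Section 2.1 establishes the moment bounds, Section 2.2 recalls the test, and Section 2.3 states the main theorem. Section 3 draws the consequences for the detection rate and the level. The entire proof of the main theorem consists of Section 2.1 and Part A of the Appendix.

## 2 Methods and results

### 2.1 The averaging principle

Let $(\varepsilon_i,X_i)$, $i=1,\dots,n$, be independent copies of $(\varepsilon,X)\in\mathbb R\times\mathbb R^q$. As in LP, $\mathbb S^q$ is the unit hypersphere of $\mathbb R^q$. Fix $B\subset\mathbb S^q$ of positive surface measure (counting measure if $q=1$), and let $d\beta$ be that measure, scaled so that $B$ has mass one. For a bounded symmetric density $K$, put
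$$
w(u)=\frac1h\int_B K(u'\beta/h)\,d\beta,\qquad w_{ij}=w(X_i-X_j),\qquad s_n^2=\mathbb E\,w_{12}^2 .
$$
With $N=n(n-1)$, define the symmetric bilinear form
$$
Q(a,b)=\frac1N\sum_{i\ne j}w_{ij}\,a_ib_j .
$$
We identify a function $g$ with the vector of the $g_i=g(X_i)$, and $\varepsilon$ with the vector of the $\varepsilon_i$. The letter $C$ stands for constants that do not depend on $n$.

Suppose that the densities $f_\beta$ of $X'\beta$ are bounded uniformly in $\beta\in B$. Since $\mathbb E\,w(x-X)=\int_B\int K(t)f_\beta(x'\beta-ht)\,dt\,d\beta$, we have
$$
0\le w\le C/h,\qquad \sup_x\mathbb E\,w(x-X)\le C,\qquad\text{and hence}\qquad s_n^2\le C/h. \tag{2.1}
$$
Moreover, an ordered pair of distinct indices shares an index with only $4n-6$ such pairs. So for any square-integrable $\psi$,
$$
\operatorname{Var}\Big[\frac1N\sum_{i\ne j}\psi(X_i,X_j)\Big]\le\frac4n\,\mathbb E\,\psi^2(X_1,X_2). \tag{2.2}
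$$

**Lemma 2.1** *Assume (2.1), $h\to0$, $nh^2\to\infty$, $\mathbb E(\varepsilon|X)=0$ and $\sigma^2(X):=\mathbb E(\varepsilon^2|X)\le C$. If $g(X)$ and $\tilde g(X)$ are square integrable, then*

*(i) $Q(\tilde g,g)=O_{\mathbb P}(1)$ and $Q(\varepsilon,g)=O_{\mathbb P}(n^{-1/2})$;*

*(ii) $Q(\varepsilon,\varepsilon)=O_{\mathbb P}(s_n/n)$;*

*(iii) $Q(g,g)=\mathbb E\,Q(g,g)+o_{\mathbb P}(1)$.*

**Proof.** (i) Let $\bar g_i=(n-1)^{-1}\sum_{j\ne i}w_{ij}g_j$, so that $Q(a,g)=n^{-1}\sum_ia_i\bar g_i$. Expand the square and use $2|g_2g_3|\le g_2^2+g_3^2$:
$$
\mathbb E\,\bar g_1^2\le\frac{\mathbb E[w_{12}^2g_2^2]}{n-1}+\mathbb E[w_{12}w_{13}g_2^2]\le C\Big(\frac1{nh}+1\Big)\mathbb E\,g^2(X)\le C .
$$
The middle step uses (2.1), integrating out $X_3$ and then $X_1$. It follows that
$$
\mathbb E|Q(\tilde g,g)|\le\big(\mathbb E\,\tilde g_1^2\;\mathbb E\,\bar g_1^2\big)^{1/2}\le C,\qquad
\mathbb E\,Q^2(\varepsilon,g)=n^{-1}\mathbb E[\sigma^2(X_1)\bar g_1^2]\le C/n .
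$$

(ii) Terms indexed by different unordered pairs are orthogonal, so
$$
\mathbb E\,Q^2(\varepsilon,\varepsilon)=2N^{-1}\mathbb E[w_{12}^2\sigma^2(X_1)\sigma^2(X_2)]\le Cs_n^2/n^2 .
$$

(iii) By (2.2) and $w\le C/h$, $\operatorname{Var}Q(g,g)\le C\,[\mathbb E\,g^2(X)]^2/(nh^2)\to0$. ■

The lemma requires no bound that is uniform over the observations. This is why exponential inequalities can be dispensed with.

### 2.2 The test

Let $Z$ be the matrix with rows $Z_i=(1,X_i')$. The data follow
$$
H_{1n}:\quad Y_i=Z_i\theta_0+r_n\delta(X_i)+\varepsilon_i ,
$$
where
$$
\mathbb E[(1,X')\delta(X)]=0,\qquad 0<\mathbb E\,\delta^2(X)<\infty. \tag{2.3}
$$
The null hypothesis $H_0$ is the case $r_n=0$. Let $\widehat\theta_n$ minimize $\|Y-Z\theta\|^2$ over a parameter set $\Theta$ containing $\theta_0$, and let $\widehat U=Y-Z\widehat\theta_n$. In our notation, LP's statistic and its normalization are
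$$
I_n=Q(\widehat U,\widehat U),\qquad v_n^2=\frac{2h}N\sum_{i\ne j}w_{ij}^2\,\sigma^2(X_i)\sigma^2(X_j).
$$
Given an estimator $\widehat v_n$ of $v_n$, the test rejects when $nh^{1/2}I_n\ge z_{1-\alpha}\widehat v_n$, where $z_{1-\alpha}$ is the standard normal quantile. The scaling of $d\beta$ cancels from this rule. The test is *consistent conditionally on the $X_i$* if $\mathbb P(\text{reject}\mid X_1,\dots,X_n)\to1$ in probability, which is the mode of convergence in LP's proof.

### 2.3 Asymptotic analysis

**Assumption D** *(a) The $(\varepsilon_i,X_i)$ are i.i.d., with $\mathbb E(\varepsilon|X)=0$ and $\sigma^2(X)\le C$.*

*(b) $X$ has a bounded density $f$, and $f_\beta\le C$ for all $\beta\in B$.*

*(c) $B$ has positive measure. Either $X$ is bounded, or $B\cup(-B)=\mathbb S^q$ up to a null set.*

*(d) $Z'Z/n$ converges in probability to a positive definite matrix.*

**Assumption K** *$K$ is a bounded symmetric density, $h\to0$ and $nh^2\to\infty$.*

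LP require more: fourth moments of $\varepsilon$ and $\delta(X)$, a positive lower bound on $\sigma^2$, $K(0)>0$, an integrable Fourier transform of $K$, and a logarithmic margin in the bandwidth condition.

Condition D(c) calls for a comment. LP's text asks for bounded $X$ when $B$ "is not included in" a half-hypersphere. This should read "does not contain", as the proof of their Lemma 2.1 shows. The printed wording would admit an unbounded $X$ together with a small $B$, and Part C of the Appendix shows that the theorem is then false.

**Theorem 2.2** *Let Assumptions D and K hold, let $\delta$ satisfy (2.3), and let $\widehat v_n^2/v_n^2=O_{\mathbb P}(1)$. The test is consistent against $H_{1n}$, conditionally on the $X_i$, whenever*
$$
\frac{nr_n^2}{1+s_n}\to\infty. \tag{2.4}
$$
*In particular, for every $q$, it is consistent whenever $nh^{1/2}r_n^2\to\infty$.*

The last sentence is LP's Theorem 2.3. The sequence $r_n$ need not tend to zero, or even be bounded.

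## 3 Applications

### 3.1 Three or more regressors

When $q\ge3$, averaging over directions keeps $s_n$ bounded, and the bandwidth disappears from (2.4).

**Corollary 3.1** *Under the assumptions of Theorem 2.2, if $q\ge3$, then $s_n=O(1)$ and the test is conditionally consistent whenever $nr_n^2\to\infty$.*

Thus the rate that Li and Zhu (2017) obtain by modifying the statistic is already attained by LP's own statistic.

### 3.2 Normal critical values

LP's Theorem 2.2 asserts that the test has asymptotic level $\alpha$ for every $q$. Its proof relies on their Lemma 3.2(ii), by which $n^2hN^{-2}\sum_{i\neq j}w_{ij}^2$ has a positive limit. This quantity has mean $hs_n^2\,n/(n-1)$, which tends to zero for $q\ge3$ by Corollary 3.1. The error is in their display (3.10), which treats $dt\,d\beta$ as a translation-invariant measure for the point $t\beta\in\mathbb R^q$. Their consistency proof uses only an upper bound on the same quantity, and that bound is true.

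**Theorem 3.2** *Assume $H_0$, Assumptions D and K, and $\widehat v_n^2/v_n^2\to1$ in probability.*

*(i) If $q\le2$, $\mathbb E\,\varepsilon^4<\infty$ and $\sigma^2$ is bounded away from zero, then $\mathbb P(\text{reject}\mid X_1,\dots,X_n)\to\alpha$ in probability.*

*(ii) Let $q\ge3$ and $(\varepsilon,X')'\sim\mathcal N(0,I_{1+q})$. Let $K$ be the standard normal density, $B$ a half-hypersphere, and $\theta_0$ interior to $\Theta$. For $\alpha\le1/2$,*
$$
\limsup_n\mathbb P(\text{reject})\le\frac{1-\rho_q^2}{1-\rho_q^2+(z_{1-\alpha}+\rho_q/\sqrt2)^2},\qquad
\rho_q=\sqrt{\frac{q-2}2}\;\frac{\Gamma((q-1)/2)}{\Gamma(q/2)} .
$$

With $h=n^{-1/4}$, say, the design in (ii) meets all of LP's assumptions, under either reading of the condition on $B$. We have $\rho_3^2=2/\pi$, $\rho_4^2=\pi/4$ and $\rho_{q+2}^2=\rho_q^2(q-1)^2/(q^2-2q)>\rho_q^2$. In particular $\rho_5^2=8/(3\pi)>\pi/4$. The bound decreases in $\rho_q$. Hence the nominal 10% test has asymptotic size below 9.7% for all $q\ge3$, and the nominal 5% test has asymptotic size below 4% for all $q\ge4$.

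## Appendix

### A. The main theorem

**Lemma A.1** *Under Assumptions D(b), D(c) and K, if $0<\mathbb E\,\delta^2(X)<\infty$, then $\mathbb E\,Q(\delta,\delta)\to\Delta$ for some $\Delta\in(0,\infty)$.*

**Proof.** Let $\phi(u)=\mathbb E[\delta(X)e^{iu'X}]$ and $\gamma_\beta(s)=\mathbb E[\delta(X)|X'\beta=s]f_\beta(s)$. The function $\gamma_\beta$ is integrable, has Fourier transform $t\mapsto\phi(t\beta)$, and satisfies $\int\gamma_\beta^2\le C\,\mathbb E\,\delta^2(X)$ by Jensen's inequality. Let $\kappa$ be the characteristic function of $K$. By Plancherel's formula,
$$
\mathbb E\,Q(\delta,\delta)=\int_B\iint\frac1hK\Big(\frac{s-s'}h\Big)\gamma_\beta(s)\gamma_\beta(s')\,ds\,ds'\,d\beta
=\frac1{2\pi}\int_B\int\kappa(ht)\,|\phi(t\beta)|^2\,dt\,d\beta .
$$
Since $|\kappa|\le1$ and $\kappa(ht)\to1$, dominated convergence gives the limit
$$
\Delta=\frac1{2\pi}\int_B\int|\phi(t\beta)|^2\,dt\,d\beta=\int_B\int\gamma_\beta^2(s)\,ds\,d\beta<\infty .
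$$
Suppose $\Delta=0$. Then the continuous function $\phi$ vanishes almost everywhere on the cone $\{t\beta:t\in\mathbb R,\ \beta\in B\}$, which has positive measure. By D(c), either this cone has full measure, or $X$ is bounded and $\phi$ is real analytic. In both cases $\phi\equiv0$. So $\delta(X)=0$ almost surely, a contradiction. ■

**Proof of Theorem 2.2.** Put $\xi=\delta+\varepsilon/r_n$ and $b_n=(\widehat\theta_n-\theta_0)/r_n$, so that $\widehat U/r_n=\xi-Zb_n$. Note that $\mathbb E\|X\|^2<\infty$, since otherwise the trace of $Z'Z/n$ would diverge almost surely.

The definition of least squares gives $\|\xi-Zb_n\|^2\le\|\xi\|^2$, that is,
$$
b_n'Z'Zb_n\le2\,b_n'Z'\xi. \tag{A.1}
$$
Now $Z'\delta/n=o_{\mathbb P}(1)$ by (2.3) and the law of large numbers, $Z'\varepsilon/n=O_{\mathbb P}(n^{-1/2})$ by D(a), and $nr_n^2\to\infty$. Hence $Z'\xi/n=o_{\mathbb P}(1)$, and D(d) yields $b_n=o_{\mathbb P}(1)$.

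Apply $Q$ to $Z$ column by column. By Lemma 2.1(i), $Q(\xi,Z)$ and $Q(Z,Z)$ are $O_{\mathbb P}(1)$, so the terms involving $b_n$ are negligible:
$$
\frac{I_n}{r_n^2}=Q(\xi,\xi)+o_{\mathbb P}(1)
=Q(\delta,\delta)+\frac{2Q(\varepsilon,\delta)}{r_n}+\frac{Q(\varepsilon,\varepsilon)}{r_n^2}+o_{\mathbb P}(1)
=\Delta+o_{\mathbb P}(1).
$$
The last equality follows from Lemma 2.1, Lemma A.1 and (2.4).

The test rejects when $I_n/r_n^2\ge z_{1-\alpha}\widehat v_n/(nh^{1/2}r_n^2)$. As $\mathbb E\,v_n^2\le Chs_n^2$, this threshold is $O_{\mathbb P}(s_n/(nr_n^2))=o_{\mathbb P}(1)$. Since $\Delta>0$, the probability of acceptance tends to zero. By Markov's inequality, the conditional probability of acceptance then tends to zero in probability. Finally, $nh^{1/2}r_n^2\to\infty$ implies (2.4), because $s_n^2\le C/h$. ■

### B. The results of Section 3

**Proof of Corollary 3.1.** The first coordinate of a uniform point of $\mathbb S^q$ has density $p(t)\propto(1-t^2)^{(q-3)/2}$ on $[-1,1]$. For $q\ge3$, $p\le p(0)$. For $u\ne0$, the average of $h^{-1}K(u'\beta/h)$ over the whole hypersphere is therefore
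$$
\frac1{\|u\|}\int K(t)\,p\Big(\frac{ht}{\|u\|}\Big)dt\le\frac{p(0)}{\|u\|}. \tag{B.1}
$$
So $w(u)\le C/\|u\|$ and $s_n^2\le C\,\mathbb E\|X_1-X_2\|^{-2}$. This expectation is finite because $f$ is bounded and $q\ge3$. ■

For Theorem 3.2 we first note that $\mathbb E\,w_{12}^4\le Cs_n^2/h^2$, so (2.2) gives
$$
N^{-1}\sum_{i\ne j}w_{ij}^2=s_n^2+o_{\mathbb P}(s_n). \tag{B.2}
$$
Part (i) also uses the following central limit theorem (de Jong, 1987, Proposition 3.2). Let $e_1,e_2,\dots$ be independent. For $i\neq j$, let $S_{ij}=S_{ji}$ be a function of $(e_i,e_j)$, possibly depending on $n$, with $\mathbb E(S_{ij}|e_i)=\mathbb E(S_{ij}|e_j)=0$. Let $S=\sum_{i<j\le n}S_{ij}$ have variance $\tau^2$. If the three sums over distinct indices
$$
G_1=\sum\mathbb E\,S_{ij}^4,\qquad G_2=\sum\mathbb E\,S_{ij}^2S_{ik}^2,\qquad G_3=\sum\mathbb E\,S_{ij}S_{jk}S_{kl}S_{li}
$$
are $o(\tau^4)$, then $S/\tau$ is asymptotically standard normal.

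**Proof of Theorem 3.2(i).** We first show that $s_n\to\infty$. The density $f_*$ of $X_1-X_2$ is continuous, and $f_*(0)=\int f^2>0$. With $k(v)=\int_BK(v'\beta)\,d\beta$, a change of variables and Fatou's lemma give
$$
h^{2-q}s_n^2=\int k^2(v)f_*(hv)\,dv,\qquad\liminf_n h^{2-q}s_n^2\ge f_*(0)\int k^2 .
$$
This settles $q=1$. For $q=2$,
$$
\int k^2=\int_B\int_B|\det(\beta,\tilde\beta)|^{-1}\,d\beta\,d\tilde\beta=\infty,
$$
because the angle between two independent uniform points of $B$ has a continuous density that is positive at zero.

Now condition on the regressors and take $S_{ij}=w_{ij}\varepsilon_i\varepsilon_j$. By (B.2), $n^2s_n^2/\tau^2=O_{\mathbb P}(1)$. The conditional sums $G_1,G_2,G_3$ are nonnegative, and (2.1) gives
$$
\mathbb E\,G_1\le Cn^2h^{-4},\qquad
\mathbb E\,G_2\le Cn^3\,\mathbb E[\varepsilon_1^4w_{12}^2w_{13}^2]\le Cn^3h^{-2},
$$
$$
\mathbb E\,G_3\le Cn^4\,\mathbb E[w_{12}w_{23}w_{34}w_{41}]\le Cn^4\,\mathbb E[w_{12}^2w_{23}w_{41}]\le Cn^4s_n^2 .
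$$
The last line uses $2w_{12}w_{34}\le w_{12}^2+w_{34}^2$. All three bounds are $o(n^4s_n^4)$, so the sums are $o_{\mathbb P}(\tau^4)$. Apply de Jong's result along subsequences on which the three ratios tend to zero almost surely. It follows that the conditional law of $S/\tau$ tends to $\mathcal N(0,1)$ in probability.

Under $H_0$, the inequality (A.1), with $\varepsilon$ for $\xi$ and $\widehat\theta_n-\theta_0$ for $b_n$, gives $\widehat\theta_n-\theta_0=O_{\mathbb P}(n^{-1/2})$. Lemma 2.1(i) then gives $I_n=2S/N+O_{\mathbb P}(1/n)$. Since $v_n^2=4h\tau^2/N$,
$$
\frac{nh^{1/2}I_n}{v_n}=\sqrt{\frac n{n-1}}\;\frac S\tau+O_{\mathbb P}(1/s_n).
$$
The claim follows from $s_n\to\infty$ and $\widehat v_n/v_n\to1$. ■

**Proof of Theorem 3.2(ii).** Since $K$ is even, $w(u)$ equals the left side of (B.1), which tends to $p(0)/\|u\|$. Let $V$ be the matrix with entries $w_{ij}$ off the diagonal and zeros on it. Let $\|V\|$ be its Euclidean norm, and put $\bar w=N^{-1}\sum_{i\ne j}w_{ij}$. Dominated convergence, (2.2) and (B.2) give, in probability,
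$$
\bar w\to\mu_1,\qquad\|V\|^2/N\to\mu_2,\qquad\text{where }\ \mu_k=p(0)^k\,\mathbb E\|X_1-X_2\|^{-k}.
$$
As $\|X_1-X_2\|/\sqrt2$ has the $\chi_q$ distribution, $\mu_1/\sqrt{\mu_2}=\rho_q$.

Let $P$ be the orthogonal projection on the columns of $Z$, and let $M=I-P$. With probability tending to one, $\widehat U=M\varepsilon$, and then $nh^{1/2}I_n/v_n$ equals
$$
T_n=\sqrt{\frac n{n-1}}\;\frac{\varepsilon'MVM\varepsilon}{\sqrt2\,\|V\|}.
$$
Given the regressors, $\varepsilon'MVM\varepsilon$ has mean $-\operatorname{tr}(PV)$ and variance $2\|MVM\|^2$.

The normal density is a positive definite function, so $V+h^{-1}K(0)I$ is positive semidefinite. Compute the trace in an orthonormal basis of the range of $P$ that begins with $\mathbf 1/\sqrt n$, where $\mathbf 1$ is the vector of ones. This gives
$$
\operatorname{tr}(PV)\ge(n-1)\bar w-qK(0)/h .
$$
Also $M\mathbf 1=0$, so
$$
\|MVM\|^2\le\|V-\bar w\mathbf 1\mathbf 1'\|^2=\|V\|^2-(2N-n^2)\bar w^2 .
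$$
Thus $T_n$ has conditional mean at most $-\rho_q/\sqrt2+o_{\mathbb P}(1)$ and conditional variance at most $1-\rho_q^2+o_{\mathbb P}(1)$.

Cantelli's inequality states that $\mathbb P(T-\mathbb ET\ge a)\le\operatorname{Var}T/(\operatorname{Var}T+a^2)$ for $a>0$. Apply it conditionally and take expectations to obtain the stated bound. The bound is continuous in $z_{1-\alpha}$, so it is unchanged when $v_n$ is replaced by $\widehat v_n$. ■

### C. The condition on the directions

The following example satisfies LP's assumptions as printed. Take $q=2$, $B$ a short arc, $f(x)\propto(1+\|x\|^2)^{-3}$, and $\varepsilon$ standard normal and independent of $X$. Let $K$ be the normal density, $h=n^{-1/4}$, $\Theta=\{\theta_0\}$ and $r_n=1$. Choose a real Schwartz function $\gamma\ne0$ whose Fourier transform vanishes on a neighborhood of the cone $\{t\beta:t\in\mathbb R,\ \beta\in B\}$. Then $\delta=\gamma/f$ is bounded and satisfies (2.3).

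For every $\beta\in B$ we have $\mathbb E[\delta(X)|X'\beta]=0$, so $\mathbb E[\delta(X)w(x-X)]=0$ for all $x$. The terms of $I_n=Q(\delta+\varepsilon,\delta+\varepsilon)$ indexed by different unordered pairs are therefore orthogonal, and $I_n=O_{\mathbb P}(s_n/n)$. Neither (B.2) nor the proof that $s_n\to\infty$ uses the alternative in D(c), so $v_n^2=2hs_n^2(1+o_{\mathbb P}(1))$. Hence $nh^{1/2}I_n/v_n=O_{\mathbb P}(1)$. With $\widehat v_n=Lv_n$ for a large constant $L$, the 5% test is not consistent, although $nh^{1/2}r_n^2\to\infty$.
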